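# The Price of Coupling Edges in Multi-Label Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-label cooperative cut model of Kohli, Osokin and Jegelka, every label pays a concave function of its boundary weight in each of $k$ edge types. The known guarantee for MAP inference is a factor $2c$, where $c$ is the ratio of the largest to the smallest slope. It needs a constant number of labels and types, and it is void for truncated potentials and square roots. We ask how much of this loss is inherent and determine the best polynomial-time approximation ratio up to absolute constants, assuming P ≠ NP. It is $\Theta(k\log(1+c/k))$ for slope ratio $c$, $\Theta(k^{1-\eta}/\eta)$ for the potential $t^\eta$, and $\Theta(k\log n)$ for arbitrary concave potentials on $n$ pixels. Our algorithm is polynomial in the numbers of both labels and types.

## 1. Introduction

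Cooperative cuts [9] preserve thin structures in a segmentation by discounting boundaries that consist of few types of edges. For two labels and a fixed number of types, Kohli, Osokin & Jegelka [12] showed that MAP inference in this model has a fully polynomial approximation scheme, however strong the discount is.

They also introduced a *label-sensitive* multi-label model, in which each label earns its own discount. Here their guarantee is much weaker. With a constant number of labels and types, expansion moves give a $2c$-approximation, where $c$ is the ratio of the extreme slopes of the coupling functions. This bound grows linearly with the discount that the model is designed to provide, and we know of no improvement on it. Is that growth a property of the model or of the algorithm?

Several neighbouring problems are understood. With linear coupling functions the model is metric labeling [11] on a star metric, which has a $5.281$-approximation [13]. Chekuri & Ene [3] obtain a factor $O(\log n)$ for monotone submodular assignment costs, such as label costs [4], plus a common symmetric submodular boundary cost. Their result does not apply here, because a concave function of a cut need not be submodular in the vertices [10]. Set cover with concave costs, where there are no boundaries, is treated in [1, 2]. At the other extreme, giving each label an arbitrary submodular cost rules out every finite ratio [6].

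We answer the question up to constant factors. (i) The true dependence on $c$ is logarithmic: the optimal ratio is $\Theta(k\log(1+c/k))$, whereas expansion moves can lose $\Omega(c)$ even with one type. (ii) We obtain tight ratios for truncated and power potentials, where $c=\infty$. (iii) The algorithm is polynomial for any number of labels and types, and the lower bounds hold on 8-neighbour grids. (iv) For fixed $k$, the same ratios hold when the coupling function depends on the type instead of the label. When it may depend on both, a loss of $\Omega(c)$ is unavoidable.

## 2. Label-Sensitive Edge Coupling

Let $(\mathcal V,\mathcal E)$ be an undirected graph on $n\ge2$ pixels with weights $\theta_{ij}\ge0$. Its edges are partitioned into types $\mathcal E_1,\dots,\mathcal E_k$. For $H\subseteq\mathcal E$, let $\delta_H(S)$ be the weight of the edges of $H$ with exactly one end in $S$. We write $\delta_g$ for $H=\mathcal E_g$ and $\delta$ for $H=\mathcal E$. A labeling $\mathbf x\in\mathcal L^{\mathcal V}$ has segments $S_\ell=\{i:x_i=\ell\}$ and energy

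$$E(\mathbf x)=\sum_{i}\phi_i(x_i)+\sum_{\ell\in\mathcal L}\sum_{g=1}^kF_{\ell g}\big(\delta_g(S_\ell)\big),\tag{1}$$

with $\phi_i\ge0$. We denote a minimizer by $\mathbf x^*$.

Each $F_{\ell g}$ is a *coupling function*: it is nondecreasing and concave on $[0,\infty)$ and vanishes at $0$. Such a function $F$ is subadditive, and $F(t)/t$ is nonincreasing. We assume that the coupling functions can be evaluated in polynomial time.

The model of [12, Section 4.1] is the *label-dependent* case $F_{\ell g}=F_\ell$. The experiments in [12] let the breakpoint vary with the type, so we also study the *type-dependent* case $F_{\ell g}=F_g$.

### 2.1. Measuring the discount

We say that $F$ has *slope ratio at most $c$* if $F(st)\le csF(t)$ for all $t>0$ and $0<s\le1$. This holds with the constant $c$ of [12] once $F$ is continued linearly beyond the largest total weight of a type, which does not change (1). The basic example is the two-slope potential

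$$F^{c}(t)=\min\{t,\;1+(t-1)/c\}.$$

A finer measure covers infinite slope ratios too. For $\lambda\in[1,\infty]$ put $\psi_\lambda(0)=0$ and $\psi_\lambda(s)=\max\{s,s^{1/\lambda}\}$ for $s>0$. For $\sigma\ge1$, call $F$ *$(\sigma,\lambda)$-regular* if

$$kF(st/k)\le\sigma\,\psi_\lambda(s)\,F(t)\qquad\text{for all }s\ge0,\ t>0.\tag{2}$$

By concavity it suffices to check $s\le1$. Here $\sigma$ bounds the cost of spreading a boundary over all types, and $\lambda$ describes how slowly the cost falls as the boundary shrinks.

**Lemma 1.** *Every coupling function is $(k,\infty)$-regular. For $0<\eta\le1$, the function $t^\eta$ is $(k^{1-\eta},1/\eta)$-regular. A function of slope ratio at most $c$ is $(c,1)$-regular, and it is $(ek,\ln(c/k))$-regular if $c\ge ek$.*

*Proof.* The first two claims are immediate. For slope ratio $c$ and $s\le1$ we have $kF(st/k)\le\min\{k,cs\}F(t)$. If $\lambda=\ln(c/k)\ge1$, then $\min\{k,cs\}\le k^{1-1/\lambda}(cs)^{1/\lambda}=ek\,s^{1/\lambda}$. $\square$

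**Expansion moves.** A sharper analysis of expansion moves cannot remove the linear dependence on $c$. The obstacle is the one familiar from label costs [4].

Take one type, an integer $c$, the function $F^c$, and labels $0,A_1,\dots,A_c,B,B'$. For $j=1,\dots,c$, large unary costs restrict pixel $u_j$ to $\{A_j,B\}$ and pixel $v_j$ to $\{A_j,B'\}$. Each of these pixels has a unit edge to a pixel fixed at label $0$. The labeling $x_{u_j}=x_{v_j}=A_j$ has energy at least $c$. Expanding $B$ or $B'$ on $j$ pixels saves $j/c$ and costs $F^c(j)\ge j/c$, so no move improves it. Yet the labeling with $B$ and $B'$ costs only $2F^c(c)+F^c(2c)\le7$.

## 3. Rounding for Concave Boundary Costs

We replace each label by several *slots*. A slot charges a fixed fee plus a linear rate on its boundary, as in the usual linearization of a concave cost [12, 14].

Let the slots be $p=1,\dots,P$. A *fractional assignment* consists of numbers $0\le z_{ip}\le y_p$ with $\sum_pz_{ip}=1$ for every pixel $i$. A *tariff* on an edge set $H$ gives each slot a scale $\tau_p\ge0$, a fee $f_p\ge0$ and a rate $r_p=f_p/\tau_p$. If $\tau_p=0$, we take $f_p=0$ and $r_p=\infty$. The cost of the assignment is

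$$C_H(z,y)=\sum_pf_py_p+\sum_{ij\in H}\theta_{ij}D_{ij},\qquad D_{ij}=\sum_pr_p|z_{ip}-z_{jp}|.\tag{3}$$

We delete edges of weight zero and set $\infty\cdot0=0$. An infinite rate then stands for the linear constraints $z_{ip}=z_{jp}$, $ij\in H$.

The rounding has two tasks. Slots with low rates must not cut up the regions of slots with high rates. Moreover, it must not create many small regions, since these earn no discount. Repeated random thresholding as in [11] ignores the rates. We keep its shared thresholds but make a *single pass* in order of decreasing rate, in which pixels accept slots more eagerly than the fractional assignment prescribes.

Fix an integer $\mu\ge1$ and set

$$a=4\mu,\qquad N_{ip}=\sum_{q\ge p}z_{iq},\qquad\pi_{ip}=\min\{1,\;az_{ip}/N_{ip}\},$$

with $\pi_{ip}=0$ if $N_{ip}=0$. Draw independent uniform $U_1,\dots,U_P\in(0,1)$ and let

$$X_i=\min\{p:U_p\le\pi_{ip}\},\qquad R_p=\{i:X_i=p\}.\tag{4}$$

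Every pixel is assigned, because the last slot with $z_{ip}>0$ has $\pi_{ip}=1$. The procedure uses the order of the slots but not the tariff.

**Lemma 2.** *The rounding satisfies $\Pr[X_i=p]\le4\mu z_{ip}$. Suppose that $\mu\ge\min\{\lambda,\log_2n\}$, or that all $y_p=1$. Then for every tariff on $H$ with $r_1\ge\dots\ge r_P$ and finite cost, slots of scale zero have $\delta_H(R_p)=0$, and*

$$\mathbb E\sum_{p:\tau_p>0}f_p\,\psi_\lambda\!\Big(\frac{\delta_H(R_p)}{\tau_p}\Big)\le64\mu\,C_H(z,y).$$

*Proof.* **Marginals.** If $N_{iq}>0$, Bernoulli's inequality gives $1-\pi_{iq}\le(N_{i,q+1}/N_{iq})^a$. Multiplying over $q<p$, we get

$$\Pr[X_i\ge p]\le N_{ip}^a,\qquad\Pr[X_i=p]\le az_{ip}N_{ip}^{a-1}.\tag{5}$$

This proves the first claim.

**Late pixels.** Give pixel $i$ the weight $W_i=N_{i,X_i}^{-2\mu}\ge1$, which is large if $i$ is assigned late. Whenever the conditioning events have positive probability,

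$$\mathbb E[W_i\mid X_i\ge p]\le2N_{ip}^{-2\mu},\qquad\mathbb E[W_i\mid X_i>p]\le4N_{ip}^{-2\mu}.\tag{6}$$

We use backward induction on $p$ and write $\pi=\pi_{ip}$. The case $\pi=1$ is clear. If $\pi<1$, then

$$N_{i,p+1}^{2\mu}=N_{ip}^{2\mu}(1-\pi/a)^{2\mu}\ge N_{ip}^{2\mu}(1-\pi/2).$$

With the induction hypothesis, this gives the second inequality. It also gives the first, because

$$\pi+\frac{2(1-\pi)}{1-\pi/2}\le\pi+2(1-\pi/2)=2.$$

**Edges.** Fix $ij\in H$, and let $A_p$ be the event $\min\{X_i,X_j\}=p<\max\{X_i,X_j\}$. Slots of scale zero come first and have $z_{ip}=z_{jp}$. They therefore have $\pi_{ip}=\pi_{jp}$ and never separate $i$ from $j$. This proves the claim about them.

For any other slot let $N_*=\min\{N_{ip},N_{jp}\}$. If $N_*=0$, then $A_p$ is impossible. Otherwise

$$\Big|\frac{z_{ip}}{N_{ip}}-\frac{z_{jp}}{N_{jp}}\Big|\le\frac{|z_{ip}-z_{jp}|}{N_{jp}}+\frac{z_{ip}|N_{ip}-N_{jp}|}{N_{ip}N_{jp}},$$

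and (5) yields

$$\Pr[A_p]\le N_*^a\,|\pi_{ip}-\pi_{jp}|\le aN_*^{a-2}\big(|z_{ip}-z_{jp}|+z_{ip}|N_{ip}-N_{jp}|\big).$$

The event $A_p$ depends only on $U_1,\dots,U_p$, so (6) gives $\mathbb E[W_i\mid A_p]\le4N_*^{-2\mu}$. On $A_p$ we have $r_{X_i}\le r_p$. The order of the rates also gives

$$r_p|N_{ip}-N_{jp}|\le\sum_{q<p}r_q|z_{iq}-z_{jq}|\le D_{ij}.$$

Since $a-2-2\mu\ge0$ and $\sum_pz_{ip}=1$, summing over $p$ shows that

$$\mathbb E\big[\mathbf 1[X_i\ne X_j]\,r_{X_i}W_i\big]\le8aD_{ij}.$$

The same bound holds with $i$ and $j$ exchanged. For $\tau_p>0$ define

$$B_p=\frac{\delta_H(R_p)}{\tau_p},\qquad\tilde B_p=\frac1{\tau_p}\sum_{ij\in H:\ i\in R_p,\ j\notin R_p}\theta_{ij}W_i\;\ge\;B_p.$$

We have shown that

$$\mathbb E\sum_pf_p\tilde B_p\le16a\sum_{ij\in H}\theta_{ij}D_{ij}.\tag{7}$$

**Fees.** By (7) and $16a=64\mu$, it remains to find random variables $Z_p$ with $\psi_\lambda(B_p)\le Z_p+\tilde B_p$ and $\mathbb EZ_p\le3ay_p$.

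Suppose $\mu\ge\lambda$. Put $\nu_p=\min\{1,ay_p/U_p\}$ and $Z_p=\nu_p^2$. Integration gives $\mathbb EZ_p\le2ay_p$. If $B_p\le\nu_p^{2\mu}$, then $\psi_\lambda(B_p)\le B_p^{1/\mu}\le Z_p$. Otherwise we use that every $i\in R_p$ has $N_{ip}\le\nu_p$, so that

$$\tilde B_p\ge\nu_p^{-2\mu}B_p\ge\max\{1,B_p\}\ge\psi_\lambda(B_p).$$

In the other two cases we use $\psi_\lambda(B_p)\le\mathbf 1[R_p\neq\emptyset]+\tilde B_p$. If all $y_p=1$, take $Z_p=1$. If $\mu\ge\log_2n$, take

$$Z_p=\mathbf 1[U_p\le2ay_p]+\sum_{i:\,N_{ip}<1/2}\mathbf 1[X_i=p].$$

This is at least $1$ when $R_p\ne\emptyset$, and (5) gives $\mathbb EZ_p\le2ay_p+nay_p2^{1-a}\le3ay_p$. $\square$

**Derandomization.** The unary costs and the bounds $Z_p+\tilde B_p$ are sums of explicit terms, each depending on one $U_p$ or on the slots of at most two pixels. The outcome of (4) depends only on which interval between the numbers $\pi_{1p},\dots,\pi_{np}$ contains $U_p$. We can fix these intervals one at a time by conditional expectations, computed in polynomial time. This also works for a sum of bounds over several tariffs.

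## 4. Approximate MAP Inference

**Theorem 1.** *Suppose $F_{\ell g}=F_\ell$ and every $F_\ell$ is $(\sigma,\lambda)$-regular. In deterministic polynomial time, with $\mathcal L$ and $k$ part of the input, one can find $\mathbf x$ with*

$$E(\mathbf x)\le192\,\sigma\,\lceil\min\{\lambda,\log_2n\}\rceil\,E(\mathbf x^*).$$

*If $|\mathcal L|$ is fixed, the factor can be reduced to $192\sigma$.*

*Proof.* Let $\mathcal T$ consist of $0$ and the numbers $2^j\min\theta_{ij}$, $j\ge0$, up to twice the total edge weight. This set has polynomial size, and each possible boundary weight $t$ has a scale $\tau\in\mathcal T$ with $t\le\tau\le2t$. For any coupling function and $t>0$,

$$F(\tau)+\frac{F(\tau)}{\tau}\,t\le3F(t).\tag{8}$$

Create a slot $p=(\ell_p,\tau_p)$ for each pair in $\mathcal L\times\mathcal T$, with fee $f_p=F_{\ell_p}(\tau_p)$. Solve the linear program

$$\min_{z,y}\ \sum_{i,p}\phi_i(\ell_p)z_{ip}+C_{\mathcal E}(z,y).\tag{9}$$

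Its value is at most $3E(\mathbf x^*)$. To see this, assign each optimal segment $S_\ell^*$ to the slot with label $\ell$ and the scale of $\delta(S^*_\ell)$. Then use (8) and $F_\ell(\delta(S))\le\sum_gF_\ell(\delta_g(S))$.

Sort the slots by nonincreasing rate, round with $\mu=\lceil\min\{\lambda,\log_2n\}\rceil$, and output $x_i=\ell_{X_i}$. Each segment is a union of regions $R_p$, and slots of scale zero have no boundary. By subadditivity, Jensen's inequality and (2), the coupling part of $E(\mathbf x)$ is at most

$$\sum_p\sum_gF_{\ell_p}(\delta_g(R_p))\le\sum_pkF_{\ell_p}\!\Big(\frac{\delta(R_p)}k\Big)\le\sigma\sum_{p:\tau_p>0}f_p\,\psi_\lambda\!\Big(\frac{\delta(R_p)}{\tau_p}\Big).$$

Lemma 2 and its derandomization now bound $E(\mathbf x)$ by $64\mu\sigma$ times the value of (9).

For fixed $|\mathcal L|$, try all $|\mathcal T|^{|\mathcal L|}$ ways of keeping one slot per label. For each, impose $y_p=1$ and round with $\mu=1$. The choice made by $\mathbf x^*$ still has value at most $3E(\mathbf x^*)$. $\square$

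**Directed types.** The proof uses only that each $\delta_g$ is subadditive and that $\sum_g\delta_g=\delta$. It therefore also applies when the two orientations of an edge have equal weights but different types.

### 4.1. Type-dependent discounts

If the function depends on the type, a slot has one rate per type, and the types may rank the slots differently. We show that a single order serves all of them.

**Theorem 2.** *For fixed $k$, both guarantees of Theorem 1 also hold when $F_{\ell g}=F_g$ and every $F_g$ is $(\sigma,\lambda)$-regular.*

*Proof.* Use slots $p=(\ell_p,\tau_{p1},\dots,\tau_{pk})\in\mathcal L\times\mathcal T^k$. On $\mathcal E_g$ take the tariff with scales $\tau_{pg}$ and fees $F_g(\tau_{pg})$, and replace $C_{\mathcal E}$ in (9) by $\sum_gC_{\mathcal E_g}$. By (8), an optimal solution $(z,y)$ has value at most $3E(\mathbf x^*)$.

Write $y\{\cdot\}$ for the total $y$-mass of a set of slots, and put

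$$u_g(p)=y\{q:\tau_{qg}\ge\tau_{pg}\},\qquad u(p)=\min_gu_g(p).$$

Number the slots so that $u$ is nonincreasing, and let $\hat\tau_{pg}=\max_{q\le p}\tau_{qg}$. We claim that for all $g$ and $t$,

$$y\{p:\hat\tau_{pg}\ge t\}\le k\,y\{p:\tau_{pg}\ge t\}.\tag{10}$$

Let $Y=y\{p:\tau_{pg}\ge t\}$. If $\hat\tau_{pg}\ge t$, then some $q\le p$ has $\tau_{qg}\ge t$, and $u(p)\le u(q)\le u_g(q)\le Y$. Thus $u_h(p)\le Y$ for some type $h$. For each $h$, the set $\{p:u_h(p)\le Y\}$ has mass at most $Y$, as its member with the smallest $\tau_{ph}$ shows. This proves (10). Since $F_g$ is nonnegative and nondecreasing, it follows that

$$\sum_py_pF_g(\hat\tau_{pg})\le k\sum_py_pF_g(\tau_{pg}).\tag{11}$$

Now give $\mathcal E_g$ a new tariff, with scales $\hat\tau_{pg}/k$ and fees $F_g(\hat\tau_{pg})/k$. Its rates are nonincreasing in $p$ and no larger than the old rates. By (11), its cost is at most the old cost. For $\hat\tau_{pg}>0$, condition (2) reads

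$$F_g(\delta_g(R_p))\le\sigma\,\frac{F_g(\hat\tau_{pg})}k\,\psi_\lambda\!\Big(\frac{\delta_g(R_p)}{\hat\tau_{pg}/k}\Big).$$

Round once in this order and apply Lemma 2 to each of the $k$ new tariffs. The rest of the argument, including the case of fixed $|\mathcal L|$, is as in Theorem 1. $\square$

## 5. Matching Lower Bounds

For a nonzero coupling function $F$ define

$$\sigma_F(k)=\sup_{t>0}\frac{kF(t/k)}{F(t)},\qquad\rho_F(k)=\sup_{t>0}\frac k{F(t)}\sum_{d\ge0}F(8^{-d}t/k).$$

**Theorem 3.** *There is an absolute constant $\gamma_0>0$ such that, for every fixed $k$ and every nonzero coupling function $F$, it is NP-hard to approximate (1) on 8-neighbour grids*

*(a) within any constant smaller than $\gamma_0\rho_F(k)$, when all $F_{\ell g}=F$;*

*(b) within $\gamma_0\sigma_F(k)$, when all $F_{\ell g}=F$ and $|\mathcal L|=k+1$;*

*(c) within $\gamma_0k\log n$, when all $F_{\ell g}(t)=\min\{t,1\}$.*

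As usual, a factor below $1$ makes no claim. The reduction lets each of $k$ labels meet a background label along a single type of edge, provided that a formula is satisfiable. If it is not, then in *every triple* of these labels one must also pay for the type of another. The number of paid label–type pairs thus rises from $O(k)$ to $\Omega(k^2)$. Composing this with set cover supplies the remaining factor.

### 5.1. A gadget with three types

Colour the vertices of a graph with $\{0,1,2,3\}$. An edge of type $g\in\{1,2,3\}$ is *clean* if its ends have equal colours or the colours $\{0,g\}$. Otherwise it is *dirty*. The next lemma is a gap relative of the hardness result of Ene & Vondrák [6].

**Lemma 3.** *There are $\gamma\in(0,1)$ and a polynomial-time map from 3-CNF formulas $\Phi$ to graphs $\Gamma$ of maximum degree three, with $M$ typed edges and a list of permitted colours at each vertex, such that the following holds. If $\Phi$ is satisfiable, some list colouring has no dirty edge. Otherwise every list colouring has at least $\gamma M$ dirty edges.*

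*Proof.* By the bounded-occurrence form of the PCP theorem (see [7]), we may assume that each variable occurs at most five times, and that in the unsatisfiable case every assignment violates a constant fraction of the clauses.

Write $\mathrm{ONE}$ for the constraint that exactly one argument is true [15]. A clause $l_1\vee l_2\vee l_3$ holds if and only if

$$\mathrm{ONE}(\bar l_1,w_1,w_2),\quad\mathrm{ONE}(l_2,w_2,w_3),\quad\mathrm{ONE}(\bar l_3,w_3,w_4)$$

can be satisfied by new variables $w_1,\dots,w_4$. Make this standard replacement.

Next replace each variable $v$ by variables $v^g,\bar v^g$ of colour $g$, for $g=1,2,3$, with constraints $\mathrm{ONE}(v^g,\bar v^h)$ for all $g\ne h$. These force the $v^g$ to agree and the $\bar v^g$ to be their negation. In each ternary constraint, use the copy of colour $g$ in position $g$. Every constraint now has variables of distinct colours.

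Build $\Gamma$ as follows.

- Each occurrence of a variable of colour $g$ is a vertex with list $\{0,g\}$. The occurrences of one variable are joined in a path whose edges have a type other than $g$.
- Each constraint is a vertex whose list consists of the colours of its variables.
- A constraint is joined to its occurrence of colour $g$ by a path of two edges, of types $h$ and then $h'$, where $\{g,h,h'\}=\{1,2,3\}$. The middle vertex has list $\{0,g,h'\}$.

Given a satisfying assignment, give true occurrences their own colour and false ones colour $0$. Give each constraint the colour of its true variable. A middle vertex copies the colour of its constraint, except that $h$ becomes $0$. All edges are then clean.

Conversely, a clean edge of a type other than $g$ has colour $g$ at both ends or at neither. Read a variable as true if its first occurrence has a nonzero colour. A constraint is then satisfied whenever its connecting paths and the paths of its variables are clean. So each dirty edge accounts for $O(1)$ violated clauses of $\Phi$. As $M$ is linear in the number of clauses, the lemma follows. $\square$

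### 5.2. Composition with set cover

We use two published polynomial-time reductions. Each maps $\Phi$ to a family $\mathcal S$ covering a universe $\mathcal U$, and an integer $m$, such that $m$ sets cover $\mathcal U$ if $\Phi$ is satisfiable. For unsatisfiable $\Phi$ they guarantee the following, respectively.

- **(S1)** [8] For any constants $Q\in\mathbb N$ and $\varepsilon>0$ fixed in advance, any $j\le Qm$ sets leave at least a fraction $(1-1/m)^j-\varepsilon$ of $\mathcal U$ uncovered, and $m\ge2$. We take $\varepsilon=8^{-Q}$. Then, for $d=1,\dots,Q$, any collection of at most $dm$ sets leaves at least a fraction $8^{-d}$ uncovered.
- **(S2)** [5] Every cover has at least $\beta m\log|\Phi|$ sets, for an absolute constant $\beta>0$.

As in [1, 2], we exploit (S1) through a majorization argument.

**Lemma 4.** *Let $b>0$, and let $u_1\ge u_2\ge\dots\ge0$ be a finite sequence with $\sum_{j>dm}u_j\ge2mb\,8^{-d}$ for $d=1,\dots,Q$. Then*

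$$\sum_jF(u_j)\ge\frac m{16}\sum_{d=0}^{Q-1}F(8^{-d}b).$$

*Proof.* Discard the zero terms, so that more than $Qm$ remain. Set $v_j=8^{-d}b$ for $(d-1)m<j\le dm$ and $d\le Q$, and $v_j=0$ for $j>Qm$. Every tail sum of $v$ is at most the corresponding tail sum of $u$.

The slopes $s_j=F(u_j)/u_j$ are nonnegative and nondecreasing, so summation by parts gives $\sum s_jv_j\le\sum s_ju_j$. Since $F(v_j)\le F(u_j)+s_jv_j$, we obtain $\sum F(v_j)\le2\sum F(u_j)$. Finally use $F(t/8)\ge F(t)/8$. $\square$

*Proof of Theorem 3.* **Construction.** First let $k\ge3$. Apply Lemma 3 and a set cover reduction to the same formula. The labels are $0$ and the pairs $(A,g)$ with $A\in\mathcal S$ and $1\le g\le k$.

For every $e\in\mathcal U$ and every triple $T$ of types, take a disjoint copy $\Gamma_{e,T}$ of $\Gamma$, with its types and nonzero colours renamed to the members of $T$. A vertex of this copy may take label $0$ if $0$ is in its list. It may take label $(A,g)$ if $g$ is in its list and $e\in A$. Permitted labels have unary cost zero, and all others cost more than the bounds derived below.

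For (a), fix $Q$ and a rational $t>0$ and use (S1). Give every edge the weight $w/M$, where

$$w=\frac{tm}{|\mathcal U|\binom{k-1}2}.$$

**Satisfiable case.** Assign every element to a set containing it in a cover of size $m$, and let $n_A$ elements be assigned to $A$. Colour each $\Gamma_{e,T}$ cleanly and use the labels of the set assigned to $e$.

The boundary of label $(A,g)$ has only edges of type $g$, and its weight is at most $n_A\binom{k-1}2w=tmn_A/|\mathcal U|$. By Jensen's inequality, the nonzero labels cost at most $kmF(t)$ in total. By subadditivity, label $0$ costs no more than they do. Hence

$$E(\mathbf x^*)\le2kmF(t).\tag{12}$$

**Unsatisfiable case.** A labeling with permitted labels induces a list colouring of each copy. A dirty edge of type $g$ in $\Gamma_{e,T}$ lies on the boundary of some label $(A,h)$ with $e\in A$ and $h\in T\setminus\{g\}$. Charge its weight to $(T,A,h,g)$. Then reduce the charges so that each copy contributes exactly $\gamma w$. Let $\chi(T,A,h,g)$ be the total charge, and let $\chi(T,A)$ be its sum over $h$ and $g$.

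For $g\neq h$ we have $\delta_g(S_{(A,h)})\ge\sum_{T\ni g,h}\chi(T,A,h,g)$, and this sum has $k-2$ terms. Concavity followed by subadditivity gives

$$E(\mathbf x)\ge\frac1{k-2}\sum_T\sum_AF\big((k-2)\chi(T,A)\big).\tag{13}$$

Fix $T$ and sort the numbers $(k-2)\chi(T,A)$ as $u_1\ge u_2\ge\cdots$. An element outside the first $dm$ sets sends all its charge to later sets. By (S1),

$$\sum_{j>dm}u_j\ge(k-2)\gamma w|\mathcal U|8^{-d}=\frac{2m\gamma t}{k-1}\,8^{-d}.$$

Apply Lemma 4 with $b=\gamma t/k$, use $F(\gamma s)\ge\gamma F(s)$, and sum over the $\binom k3$ triples. This gives

$$E(\mathbf x)\ge\frac{k(k-1)}6\cdot\frac{\gamma m}{16}\sum_{d<Q}F(8^{-d}t/k).$$

The ratio of this bound to (12) is at least $\frac\gamma{288}\cdot\frac k{F(t)}\sum_{d<Q}F(8^{-d}t/k)$. Since $F$ is continuous on $(0,\infty)$, a suitable choice of $t$ and $Q$ proves (a).

**Parts (b) and (c).** For (b), use a universe with one element, one set and $m=1$. There are $k+1$ labels, and (12) and (13) still hold. Now $\chi(T,A)=\gamma w$, so (13) gives $E(\mathbf x)\ge\gamma k(k-1)F(t/k)/6$. The gap is at least $\frac\gamma{18}\cdot kF(t/k)/F(t)$.

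For (c), use (S2) and unit edge weights. The satisfiable case costs at most $2km$. In the unsatisfiable case, the sets charged by any fixed $T$ cover $\mathcal U$. Each charged combination $(A,h,g)$ costs $1$ and belongs to at most $k-2$ triples. Hence $E(\mathbf x)\ge\frac{k(k-1)}6\beta m\log|\Phi|$. For fixed $k$ and large $|\Phi|$ we have $n\le|\Phi|^{O(1)}$ with an absolute exponent, so the gap is $\Omega(k\log n)$.

**One or two types.** Here $\sigma_F(k)\le2$, so (b) makes no claim for small $\gamma_0$. For (a), use labels $\{0\}\cup\mathcal S$ and one edge of type 1 and weight $tm/|\mathcal U|$ for each element $e$. One end is fixed at $0$ and the other may take any $A\ni e$. The satisfiable case costs at most $2mF(t)$. In the unsatisfiable case, Lemma 4 with $b=t/2$ gives a cost of at least $\frac m{32}\sum_{d<Q}F(8^{-d}t)$. For (c), use the same construction with (S2) and unit weights.

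**Grids.** Replace an edge by a path whose edges have the same type and weight, and whose inner pixels have zero unary costs. Every label with the old edge on its boundary has some edge of the path on its boundary. Copying the label of one end along the path reproduces the old boundary weights exactly. So subdivision does not change the minimum energy.

Our graphs have maximum degree three. We can therefore route their edges as disjoint paths in an 8-neighbour grid of polynomial size, with crossing paths using the two diagonals of a unit square. All other grid edges get weight zero. $\square$

**Dependence on both label and type.** Theorems 1 and 2 cannot be merged into a result for general $F_{\ell g}$.

**Corollary 1.** *With four labels, three types and linear functions $F_{\ell g}$ of slopes $1$ and $c$, it is NP-hard to approximate (1) within any factor smaller than $\gamma c/2$.*

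*Proof.* Use $\Gamma$ with unit weights and enforce the lists by unary costs. Give $F_{\ell g}$ slope $1$ if $\ell\in\{0,g\}$ and slope $c$ otherwise. A clean edge costs at most $2$ and a dirty edge at least $c$. $\square$

### 5.3. The approximation thresholds

**Corollary 2.** *Assume P ≠ NP, and fix $k$, $c\ge1$ and $\eta\in(0,1]$. In both the label-dependent and the type-dependent model, the best polynomial-time approximation ratio is given by Table 1.*

| Coupling functions | Any number of labels | Fixed number of labels, more than $k$ |
|---|---|---|
| slope ratio at most $c$ | $\Theta(k\log(1+c/k))$ | $\Theta(\min\{k,c\})$ |
| $t^\eta$ | $\Theta(k^{1-\eta}/\eta)$ | $\Theta(k^{1-\eta})$ |
| truncated, or arbitrary | $\Theta(k\log n)$ | $\Theta(k)$ |

Table 1: Optimal ratios. All hidden constants are absolute. The bound of [12] is $2c$ in the first row and infinite for truncated potentials and for $\eta<1$.

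*Proof.* The upper bounds follow from Lemma 1 and Theorems 1 and 2. For the lower bounds we apply Theorem 3, whose instances belong to both models.

For $F=F^c$, take $t=c$ and note that $F(c)\le2$. Then $\sigma_F(k)\ge\frac12\min\{k,c\}$ and

$$\rho_F(k)\ge\frac k2\sum_{d\ge0}\min\{1,8^{-d}c/k\}\ge\frac k6\ln(1+c/k).$$

For $F(t)=t^\eta$ we have $\sigma_F(k)=k^{1-\eta}$ and $\rho_F(k)=k^{1-\eta}/(1-8^{-\eta})\ge k^{1-\eta}/(\eta\ln8)$. For $F(t)=\min\{t,1\}$, use part (c) and $\sigma_F(k)=k$. $\square$

The same tools classify every single coupling function.

**Corollary 3.** *Assume P ≠ NP, and let all $F_{\ell g}$ equal a fixed nonzero $F$, with any number of labels. If $\sup_tF(s_0t)/F(t)<1$ for some $s_0\in(0,1)$, then the best ratio is $\Theta(\sigma_F(k))$, with constants depending only on $F$. Otherwise no constant ratio is possible, even with one type.*

*Proof.* In the first case, the supremum is at least $s_0$ by concavity, so it equals $s_0^{1/\lambda}$ for a finite $\lambda\ge1$. Iterating gives $F(st)\le(s/s_0)^{1/\lambda}F(t)$ for $s\le1$. Hence $F$ is $(\sigma_F(k)/s_0,\lambda)$-regular, and Theorems 1 and 3(b) apply.

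In the second case, for every $Q$ there is a $t$ with $F(8^{-Q}t)\ge F(t)/2$. Thus $\rho_F(1)=\infty$, and Theorem 3(a) applies. $\square$

## 6. Conclusions and Discussion

**Strong discounts.** The linear loss in $c$ belongs to expansion moves and not to the label-sensitive model. For a fixed number of types, the optimal ratio grows only as $\log c$. If the number of labels is fixed too, it stays bounded as $c\to\infty$.

**The role of the types.** With two labels, a constant number of types affects only the running time [12]. With more labels than types, it also limits the attainable accuracy. For truncated potentials the loss is $\Omega(k)$ even when there is time to enumerate all the switching variables of [12].

**Limitations.** These are worst-case results, and we have not optimized the constants or run experiments. For small $c$ the bound $2c$ is numerically better, and expansion moves started from our solution retain both guarantees. We leave open the sharp constants, the lower bounds on 4-neighbour grids, and whether Theorem 2 extends to directed types or to a running time polynomial in $k$.
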